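# A complete graphical criterion for marginal causal effects in continuous-time event-history analyses with simultaneous events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the effect of intervening on a treatment process can be identified from censored event histories with unobserved components. Røysland, Ryalen, Nygård and Didelez gave sufficient graphical conditions for counting processes that never jump together, and left simultaneous events open. We allow common shocks, instantaneous causal effects at possibly informative visits, and arbitrary marks. Their conditions then no longer guarantee identification, even if treatment is a Poisson process independent of everything unobserved. We first extend their re-weighting theorem to this setting. Our main result is a graphical criterion which, under positivity, is necessary and sufficient for identification. It can be checked in polynomial time. When it holds we obtain an identifying formula, and when it fails we construct two observationally equivalent models that disagree under every treatment regime. The results are illustrated with treatment decisions taken at clinical visits.

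## 1. Introduction

Many questions in event-history analysis ask what would happen if a treatment were given earlier, more often or by a different rule. In continuous time such an intervention can be described as a change of intensity, and its consequences can be computed by a change of measure (Røysland, 2011, 2012). Whether the data suffice for this depends on the unobserved parts of the system and on censoring.

Røysland et al. (2025), henceforth RRND, address this question with local independence graphs (Didelez, 2008). Their main result, Theorem 2, identifies the interventional distribution by re-weighting when censoring is δ-separated from the observed processes and the unobserved nodes are *eliminable*. The conditions are sufficient only, and no two processes may jump together. RRND name systematic simultaneous jumps, which call for new weights and a new notion of eliminability, as a problem for future work. Such jumps are common: one accident can both interrupt treatment and cause an admission, and a test result and a prescription can arise at the same visit.

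Ryalen et al. (2026) have since given non-graphical sufficient conditions for marked point processes. Ohlendorff et al. (2026), building on Rytgaard et al. (2022), do so for treatments assigned at visits. They exclude simultaneous measurements and decisions, and raise the question of checking their conditions graphically. Shared noise appears in the causal models of Sokol and Hansen (2014), the graphs of Mogensen and Hansen (2022) and the do-calculus of Boeken and Mooij (2026). For discrete time, see Eichler and Didelez (2010) and Jahn et al. (2025). Complete criteria are known for acyclic graphs (Huang and Valtorta, 2006; Shpitser and Pearl, 2006) and for effects between whole time series in summary graphs (Ferreira and Assaad, 2024). Summary graphs do not distinguish a momentary shock from a lasting confounder, or an instantaneous from a delayed effect. We shall see that both distinctions affect identification.

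Our contribution is *a necessary and sufficient graphical criterion for event histories with simultaneous events*. We use the district factorisation of Tian and Pearl (2002), and the hedges and parity counterexamples of Shpitser and Pearl (2006). The new ingredient is that a hedge must be built in layers, each of which can act within one instant.

Section 2 introduces the models, and Section 3 their causal interpretation, with an example where eliminability is not enough. Section 4 extends the re-weighting theorem of RRND. Section 5 contains the main result and Section 6 an application. Proofs are in the appendices.

## Set-Up and Notation

An individual is followed over $[0,T]$. The system $\mathcal V=\mathcal B\cup\mathcal N$ consists of finitely many baseline variables and processes. Each node $v$ has a standard Borel space $E_v$ with a probability measure $\nu_v$. A baseline variable takes its value $z_v\in E_v$ at time 0, and densities refer to $\nu_v$. A process has finitely many events with marks in $E_v$, which is a single point for a counting process. Its *current value* $z_v$ is the mark of the current event, or 0 if there is none, and densities refer to $\delta_0+\nu_v$. We write $\operatorname{supp}z=\{v:z_v\ne0\}$.

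Nodes are observed, $\mathcal O$, or latent, $\mathcal U$. Two observed counting processes are special. The events of $w$ are the *visits*, and an *occasion* is a visit or time 0. The first event of $c$ is the censoring time $C$. The data are the history of $\mathcal O$ up to and including $C\wedge T$.

The nodes of interest are $\mathcal V_0\subset\mathcal O\setminus\{c\}$. They include a set $X$ of treatment processes, and $w\in\mathcal V_0\setminus X$. All definitions and all positive identification results also apply when $w$ is absent.

## 2. Graphical Models with Simultaneous Events

### 2.1. Graphs

A graph $G$ on $\mathcal V$ has the following edges.

- *Arrows* $u\to v$ allow $v$ to depend on the past of $u$. Cycles among processes are permitted. No arrow points from a process to a baseline variable, and none leaves $c$.
- Some arrows are also *instantaneous*, written $u\Rightarrow v$: at an occasion, $v$ may respond to the current value of $u$. All arrows within $\mathcal B$ are instantaneous, and none from $\mathcal B$ to $\mathcal N$ is. Instantaneous arrows respect a fixed total order of $\mathcal V$.
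- Undirected *ties* between processes allow them to share a momentary shock.

Any process may respond to a visit, so $w$ has an ordinary arrow to every other process. It has no ties or instantaneous arrows, but its parents are unrestricted.

The closure $\operatorname{cl}(A)$ consists of $A$ and its parents. We also include $c$ whenever $A$ contains a process, since censoring decides what is seen of it. The *cells* of $A$ are its connected components under ties. A cell is *exposed* if its closure contains a latent node. The *districts* of $A$ are its connected components under ties and arrows out of latent nodes. In both cases only edges within $A$ are used, and directions are ignored.

### 2.2. Local characteristics

A *characteristic* $\lambda^A$ for a set $A$ has three parts: the rates $\alpha^A_t(z)$, $z\neq0$, of events of $A\setminus\{w\}$ between visits; the visit rate $\alpha^w_t$, if $w\in A$; and a kernel $\pi^A_t(z)$ for the values at an occasion. At time 0 the kernel concerns baseline variables, and at visits it concerns processes other than $w$. Total rates $|\alpha^A_t|$ are assumed bounded throughout.

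For disjoint sets, $\lambda^A\oplus\lambda^{A'}$ is the characteristic in which the kernels multiply, while between visits the two sets keep their rates and have no common events.

**Definition 1.** A *model* on $G$ is a family $(\lambda^A)_{A\subset\mathcal V}$ such that:

- (M1) $\lambda^A_t$ is a measurable function of $t$, of the history of $\operatorname{cl}(A)$ strictly before $t$, and of the current values of $A$. The kernel may also use the current values of instantaneous parents of $A$.
- (M2) Integrating $z_v$ out of $\alpha^A$ gives $\alpha^{A\setminus v}$. Integrating it out of $\pi^A$ gives $\pi^{A\setminus v}$ if $v$ has no instantaneous child in $A$. Also $\pi^\emptyset=1$.
- (M3) If no tie joins the disjoint sets $A$ and $A'$, then $\lambda^{A\cup A'}=\lambda^A\oplus\lambda^{A'}$.

The observational distribution $P$ is the law with characteristic $\lambda^{\mathcal V}$.

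The conditions on kernels are the identities of Tian and Pearl (2002). They hold if each value is drawn from a density that also involves fresh independent shocks, each shared only by mutually tied nodes. Then $\pi^A$ is the product of these densities over $A$, averaged over the shocks. Counting processes without visits, ties or instantaneous arrows between them give the setting of RRND.

Regarding a visit and its responses as one event, we have a marked point process. Its characteristic determines a unique law, and the law determines the characteristic up to null sets (Jacod, 1975). The density of $P$ is $L(\lambda^{\mathcal V})$, where

$$
L(\lambda^A)=\prod_{\text{occasions}}\pi^A_t\ \prod_{\text{visits}}(\alpha^w_t)^{I(w\in A)}\prod_{\text{other events of }A}\alpha^A_t\ \exp\Big(-\int_0^T|\alpha^A_t|\,dt\Big).\tag{1}
$$

We also use the innovation theorem: rates given less information are conditional expectations of rates given more (Andersen et al., 1993, II.4.2). In particular, a rate or conditional density that depends only on the smaller information is unchanged.

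Write $A_{\le v}$ and $A_{<v}$ for initial segments of $A$ in the fixed order. By (M2),

$$
\pi^A=\prod_{v\in A}p^A_v,\qquad p^A_v=\pi^{A_{\le v}}/\pi^{A_{<v}},\tag{2}
$$

where $p^A_v$ is a probability density in $z_v$ given earlier values.

## 3. Causal Validity

### 3.1. Interventions

A *regime* is a known characteristic $\tilde\lambda^X=\bigoplus_{x\in X}\tilde\lambda^x$. Each $\tilde\lambda^x$ may depend on the past of $\mathcal V_0$ and, at a visit, on the current values of earlier nodes of $\mathcal V_0$. Let $0^c$ be the characteristic under which $c$ has no events.

**Definition 2.** The model is *causally valid* if imposing the regime and preventing censoring produces the law $\tilde P$ with characteristic
$$
\lambda^{\mathcal V\setminus(X\cup\{c\})}\oplus\tilde\lambda^X\oplus0^c .
$$

We assume causal validity from now on. A shock that used to move both a treatment and another process thus continues to move the latter, as in Sokol and Hansen (2014).

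Let $D$ consist of $\mathcal V_0\setminus X$ and all nodes with a directed path to this set that avoids $X$. Under $\tilde P$ the set $D\cup X$ evolves on its own, with characteristic $\lambda^D\oplus\tilde\lambda^X$. Our target is the law of $\mathcal V_0$ under $\tilde P$. It is *identified* in a class of models if any two members with the same law for the data have the same target.

### 3.2. Example where eliminability is not enough

Let $U=\pm1$ be a latent fair baseline sign, with $U\to y\leftarrow x$ and a tie between the counting processes $x$ and $y$. There are no visits and no censoring. Since no arrow points into $x$, the node $U$ is eliminable in the directed graph.

On $(0,1]$, until the first event, let $x$ and $y$ jump together at rate $1+U/2$ and each alone at rate $1-U/2$. For the rest of this interval all three rates are 1. Each process then has intensity 2, whatever the past.

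The posterior odds of $U=1$ at time 1 are $3e^t$ after a joint first event at $t$, $e^t/3$ after a single one, and $e$ after none. The posterior mean $\bar U$ therefore satisfies $|\bar U|\ge(3-e)/(3+e)>0.04$.

On $(1,2]$, let $x$ continue alone at rate 2. Give $y$ the law of a Poisson process of rate $\log2$, re-weighted by $1+\theta s$, where $s=1$ if it has no event there and $s=-1$ otherwise. Compare
$$
\theta=0.02\,U/\bar U\qquad\text{with}\qquad\theta=0.02 .
$$
The conditional mean of $\theta$ given the observed past is the same, so the observed laws agree. If treatment is prevented, the path of $y$ on $(0,1]$ is independent of $U$. The probability of no outcome event in $(1,2]$ is then $0.50$ in the first model and $0.51$ in the second.

### 3.3. Re-weighting and likelihood-ratios

The next result extends Proposition 1 of RRND to a group of nodes.

**Proposition 1.** *Let $Q$ be a law with bounded rates for a set $H\ni w$, and let $\mu$ be the characteristic of $M\subset H$ given the past of $H$. Let $\mu'$ be another characteristic for $M$, depending on the past of $H$ and vanishing wherever $\mu$ does. Then $W=L(\mu')/L(\mu)$ has mean one. The law $W\cdot Q$ has bounded rates, and under it the characteristic of $M$ given the past of $H$ is $\mu'$. If $M\subset\mathcal N$, the baseline distribution is unchanged.*

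## 4. Identifiability by Re-weighting

Let $M$ be the smallest set that contains $(D\cap\mathcal N)\cup X\cup\{c\}$ and its own instantaneous parents. Let $F$ be the union of the cells of $M$ that meet $X\cup\{c\}$. Removing $X\cup\{c\}$ from these two sets gives $M_0$ and $F_0$. Write $\operatorname{an}(\mathcal O)$ for $\mathcal O$ with its ancestors, and $\bar\lambda^F$ for the conditional expectation of $\lambda^F$ given the observed past, with current values held fixed.

**Theorem 1.** *Assume that*

1. *no instantaneous arrow points from $X$ into $F_0$;*
2. *no district of $\operatorname{an}(\mathcal O)$ contains both a latent node of $\operatorname{cl}(F)$ and a latent node of $\operatorname{cl}(M_0)$, possibly the same node;*
3. *up to time $C$, the characteristic $\lambda^{F_0}\oplus\tilde\lambda^X\oplus0^c$ vanishes wherever $\bar\lambda^F$ does.*

*Then the weight*
$$
W=I(C>T)\,\frac{L(\lambda^{F_0})\,L(\tilde\lambda^X)}{L(\bar\lambda^F)}\tag{3}
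$$
*is determined by the data and their law, and $\mathcal V_0$ has the same law under $W\cdot P$ as under $\tilde P$.*

In words, processes that share shocks with treatment or censoring are re-weighted along with them, so that they keep their own mechanism.

**Remark 1.** In the setting of RRND we have $F=\{x,c\}$ and $F_0=\emptyset$, and (3) is their weight for prevented censoring. Their two graphical conditions imply condition 2, as shown in Appendix C. For bounded intensities, Theorem 1 therefore contains their identification result, and it needs no bound on the intensity ratios.

## 5. A Complete Criterion

### 5.1. Layered hedges

Say that $K$ *leads to* $Y$ if every node of $K$ has a directed path of instantaneous arrows inside $K$ to $K\cap Y$. Paths of length zero count.

**Definition 3.** Let $S$ be a district of $D$. A *layered hedge* for $S$ is a chain $S\subset K_1\subset\dots\subset K_m$, with $K_m\ne S$, such that:

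- (H1) $K_1$ leads to $S$, and $K_j$ leads to $\operatorname{cl}(K_{j-1})$ for $j>1$.
- (H2) The cells of $K_1,\dots,K_m$, counted separately for each layer, form a connected graph when two are joined whenever their closures share a latent node.

Each layer represents one instant, with $K_1$ the latest. Shocks connect nodes only within a layer, whereas latent nodes have memory and can connect different layers. In Section 3.2, the layers $K_1=\{U,y\}$ and $K_2=\{U,y,x\}$ form a layered hedge.

### 5.2. Checking the criterion

Let $\operatorname{core}_A(Y)$ be the largest subset of $A$ that leads to $Y$ and has only exposed cells. To find it, start from $A$ and alternately delete the nodes with no remaining instantaneous path to $Y$ and the cells that are not exposed. Neither operation touches a subset with the two required properties.

For a district $S$ of $D$, start with $A=\mathcal V$ and proceed as follows.

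1. Replace $A$ by its district containing $S$.
2. Put $K_1=\operatorname{core}_A(S)$. If $S\not\subset K_1$, go to step 4.
3. The sets $K_{j+1}=\operatorname{core}_A(\operatorname{cl}(K_j))$ increase to a limit $B$. If $B\ne A$, replace $A$ by $B$ and return to step 1. Otherwise stop, with *success* exactly if $A=S$.
4. Here $S$ was deleted as part of an unexposed cell $F$. Alternately delete from $F$ the nodes with no remaining instantaneous path to $S$ and the cells not containing $S$. Stop, with *success* exactly if only $S$ remains.

Step 4 is well defined. If $S$ contains a latent node, all its cells are exposed and $S\subset K_1$. Otherwise $S$ is connected by ties and can only be deleted as a whole. Every loop changes a set monotonically, so the procedure takes polynomial time.

### 5.3. Positivity and the main result

A model is *positive* if the following holds up to time $C$. Baseline densities and the visit rate are positive. There is a set $J$ of processes such that, at visits, $\pi^A_t(z)>0$ exactly when $\operatorname{supp}z_A\subset J$. There is a family $\mathcal K$, closed under non-empty subsets, such that $\alpha^A_t(z)>0$ exactly when $\operatorname{supp}z\in\mathcal K$.

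The model *supports* a regime if the latter lets $x$ act at visits only when $x\in J$, and between visits only when $\{x\}\in\mathcal K$. Treatments that change only at visits are thus allowed.

We need a reference model $(r^A)$, with law $R$, having the same supports. Its baseline variables are independent with laws $\nu_v$, and visits have rate 1. At visits the nodes of $J$ act independently, with density $1/2$. Between visits the rates are
$$
\sum_{Y\in\mathcal K:\ \operatorname{supp}z\subset Y\subset A}(-1)^{|Y\setminus\operatorname{supp}z|}\gamma^{|Y|},\qquad\gamma=\frac1{2|\mathcal V|}.\tag{4}
$$
Put $Z^A=L(\lambda^A)/L(r^A)$. If $A$ contains its latent parents, let $q_A$ be the integral of $Z^A$ over the latent histories in $A$, taken under their conditional $R$-law given the visits and the history of $A\cap\mathcal O$. This is a function of observed histories. Finally, let $\tilde R$ be the law of $D\cup X$ with characteristic $r^D\oplus\tilde\lambda^X$.

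**Theorem 2.** *For a graph $G$ as in Section 2.1, the following are equivalent.*

- *(a) For all mark spaces and regimes, the target is identified among the positive models that support the regime.*
- *(b) No district of $D$ has a layered hedge.*
- *(c) The procedure succeeds for every district of $D$.*

*If they hold, the law of the data determines $q_S$ for every district $S$ of $D$. On the observed part of $D\cup X$,*
$$
\frac{d\tilde P}{d\tilde R}=\prod_S q_S,\tag{5}
$$
*where $c$ is given the empty history.*

*If they fail, there are two positive models, consisting of counting processes and finite baseline variables, that have the same law for the data but different laws for $\mathcal V_0\setminus X$ under every regime.*

The proof computes each $q_S$ by following the procedure. Every step is a marginalisation, a re-weighting or a selection of likelihood factors.

**Remark 2.** If there are no ties and no instantaneous arrows between processes, the theorem also holds with $w$ absent. The counterexamples then belong to the model of RRND.

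## 6. Application: Treatment Decisions at Informative Visits

Let a latent disease process $u$ affect the visits $w$, a laboratory measurement $\ell$ and a recurrent outcome $y$. The measurement affects the treatment $x$, which affects $w$, $\ell$ and $y$. Censoring depends only on the observed past. With $\mathcal V_0=\{w,x,y\}$, the set $D=\{u,w,y\}$ is a single district.

*The decision uses the current measurement.* Here $\ell\Rightarrow x$. Theorem 1 applies with $F=\{x,c\}$, although the visits are informative. The weights use the probability of each decision given the observed past and the current measurement.

*The decision shares a shock with the measurement.* Suppose that results arrive only after the visit, but a passing unrecorded complaint affects both measurement and decision. Then $\ell\to x$ is ordinary and $\ell$ is tied to $x$. Now $\ell\notin M$, and Theorem 1 applies with weights that leave out the current measurement. Treating the tie as an ordinary latent confounder would wrongly indicate non-identifiability.

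*Both mechanisms operate.* The layers $K_1=D$ and $K_2=D\cup\{\ell,x\}$ form a layered hedge, because $\ell\Rightarrow x\in\operatorname{cl}(D)$ and every cell has $u$ in its closure. The target is not identified.

*Both operate, but treatment acts through a mediator.* Replace $x\to w$ and $x\to y$ by $x\to a\to y$, where $a$ is observed and has no parents other than $x$ and $w$. The procedure succeeds for both districts, $\{u,w,y\}$ and $\{a\}$. Formula (5) identifies the target, although condition 2 of Theorem 1 fails.

## 7. Conclusions and Discussion

Simultaneous events can create confounding that a local independence graph does not show. Once ties and instantaneous arrows are recorded, layered hedges are the only obstruction to identification.

Some limits should be kept in mind. We assume bounded rates, and Theorem 2 needs more positivity than Theorem 1. Completeness refers to the class in which every process may respond to visits. Further knowledge, for instance that there are ties but no visits, leaves the criterion sufficient. We do not claim necessity for such subclasses beyond Remark 2. Instantaneous effects between visits, diffusion components and the estimation of (5) remain to be studied.

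## A. Proof of Proposition 1

After a change on a null set, $Q$ has a characteristic whose $M$-margin is $\mu$. Multiply its kernel by the ratio of the kernels of $\mu'$ and $\mu$. Multiply the rate of each event between visits that involves $M$ by the ratio of the rates of its $M$-part. If $w\in M$, replace the visit rate too. Throughout, $0/0=0$.

The result has $M$-margin $\mu'$. Hence its kernels integrate to one, and its total rate is at most the old total rate plus that of $\mu'$. It defines a law, which by (1) has density $W$ with respect to $Q$. If $M\subset\mathcal N$, nothing has changed at time 0. ∎

## B. Factorisation over Districts

The rates (4) satisfy (M2), because the terms with $v\in Y$ cancel when $z_v$ is integrated out. They vanish off $\mathcal K$. On $\mathcal K$ they are at least $\gamma^{|\operatorname{supp}z|}\{2-(1+\gamma)^{|\mathcal V|}\}>0$.

By (M3), each set in $\mathcal K$ is pairwise tied. Under $R$, disjoint sets with no tie between them are therefore independent given the visits. For a model that is not positive, take $\mathcal K$ to contain all non-empty pairwise tied subsets of $\mathcal N\setminus\{w\}$, and take $J=\mathcal N\setminus\{w\}$. Then $P\ll R$ still holds.

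Suppose $A$ contains its latent parents. By (M3), $Z^A=\prod_\Delta Z^\Delta$ over the districts $\Delta$ of $A$. The factor $Z^\Delta$ involves no latent node outside $\Delta$. Independence under $R$ gives
$$
q_A=\prod_\Delta q_\Delta.\tag{6}
$$

Call $A$ *isolated* if it contains its latent parents and has no tie to $\operatorname{cl}(A)\setminus A$. Districts of isolated sets are isolated. For isolated $A$, let $P_A$ be the law of $\operatorname{cl}(A)$ with characteristic $\lambda^A\oplus r^{\operatorname{cl}(A)\setminus A}$, and let $Q_A$ be its observed margin. Their densities with respect to $R$ are $Z^A$ and $q_A$.

**Lemma 1.** *Let $A$ be isolated.*

- *(a) Under $P_A$, the latent pasts of different districts of $A$ are independent given the observed past.*
- *(b) If positivity holds at all times, $Q_A$ determines $Q_\Delta$ for each district $\Delta$ of $A$.*

*Proof.* (a) The independence holds under $R$. The density of the history before $t$ is a product of factors, each involving the latent nodes of only one district. It therefore preserves the independence.

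(b) Describe a law of the observed part of $\operatorname{cl}(A)$ by its rates and, at occasions, by the conditional density of each value given the past and the earlier values.

Under $Z^\Delta\cdot R$, the nodes outside $\Delta$ have their reference rates and conditional densities. They have no events in common with $\Delta$ between visits. Both properties survive the omission of latent nodes. By (1), $q_\Delta$ thus consists only of the likelihood-ratio factors for the rates and conditional densities of $\Delta\cap\mathcal O$.

This holds for every district. The product (6) is consequently the density of the law obtained by collecting these rates and conditional densities. By uniqueness of characteristics, they are the ones of $Q_A$. Hence $q_\Delta$ is found by keeping, in the likelihood-ratio of $Q_A$, the factors belonging to $\Delta\cap\mathcal O$. Since $Q_A$ is equivalent to $R$, this determines $q_\Delta$ almost surely under $R$. ∎

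## C. Proofs of Theorem 1 and Remark 1

*Proof of Theorem 1.* Let $H=\mathcal O\cup\operatorname{cl}(M_0)$. By condition 2, the nodes of $F$, of $\operatorname{cl}(F_0)$ and the instantaneous parents of $F$ are all observed.

Given the full past, $M$ has characteristic $\lambda^{M\setminus F}\oplus\lambda^F$. The first term, which includes the visit rate, depends only on $H$. Apply Lemma 1(a) to $\operatorname{an}(\mathcal O)$. By condition 2, the latent past entering $\lambda^F$ is independent of the latent past of $H$, given the observed past. Thus, given the past of $H$, the characteristic of $M$ is
$$
\mu=\lambda^{M\setminus F}\oplus\bar\lambda^F.
$$

The rates in $\bar\lambda^F$ are the observed rates of $F$. Conditional expectation preserves (M2), so its kernel factorises as in (2). The factor for $v\in F$ is the conditional density of $z_v$ given the past of $H$ and the earlier values in $M$. It involves only observed quantities, so it is also the conditional density given their observed parts. The law of the data therefore determines $\bar\lambda^F$ up to time $C$. By condition 1, integrating out $X\cup\{c\}$ gives $\lambda^{F_0}$. This determines $W$.

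Now apply Proposition 1, with $\mu'=\lambda^{M_0}\oplus\tilde\lambda^X\oplus0^c$ up to time $C$ and $\mu'=\mu$ afterwards. Since $\lambda^{M_0}=\lambda^{M\setminus F}\oplus\lambda^{F_0}$, condition 3 permits this, and the weight is (3).

Under $W\cdot P$ there is no censoring, and $(D\cap\mathcal N)\cup X$ has characteristic $\lambda^{D\cap\mathcal N}\oplus\tilde\lambda^X$. This depends only on these processes and on baseline variables in $H$, whose law is unchanged. The same description holds under $\tilde P$, and uniqueness completes the proof. ∎

*Proof of Remark 1.* RRND have $X=\{x\}$ and assume at least the following. First, $c$ is δ-separated from the other observed processes given $\mathcal O\setminus\{c\}$. Second, $\mathcal U$ has a partition $\mathcal U_1,\mathcal U_2,\dots$ such that, given $(\mathcal O\setminus\{c\})\cup\bigcup_{l>k}\mathcal U_l$, each $\mathcal U_k$ is δ-separated either from $x$ or from all observed processes other than $x$ and $c$. Here δ-separation from a process means that no open trail ends with an arrow into it.

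Suppose a district violates condition 2. It contains $x$ or $c$. Following a directed path from its latent node in $\operatorname{cl}(D\cap\mathcal N)$, we see that it also contains an observed process in $D$.

Every latent node of $\operatorname{an}(\mathcal O)$ reaches an observed node by a directed path through latent nodes. Observed nodes of one district are therefore connected by a chain of forks $a\leftarrow\cdots\leftarrow u\to\cdots\to b$ with latent interiors. Taking a subchain gives a walk from $x$ or $c$ to an observed process $y\notin\{x,c\}$. Its colliders are observed baseline variables, and its other interior nodes are latent.

Erasing loops from an open walk of this kind leaves an open trail with the same final arrow. A walk from $c$ thus contradicts the first assumption. For a walk from $x$, take the largest $k$ such that $\mathcal U_k$ meets it, say at $u$. The parts from $u$ to $x$ and from $u$ to $y$ are both open given the $k$th conditioning set. This contradicts the second assumption. ∎

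## D. Proof of Theorem 2: Sufficiency

**(b) implies (c).** A failure in step 4 leaves a single cell strictly containing $S$ and leading to $S$. This is a layered hedge with $m=1$.

A failure in step 3 gives layers satisfying (H1), with $K_m=A\ne S$. Since $A$ is one district, its cells are connected through latent nodes. Every cell of an earlier layer is exposed, so its closure shares a latent node with that of the cell of $A$ containing it. Hence (H2) holds.

**(c) implies (a) and (5).** The law of the data determines the observed parts of $J$ and $\mathcal K$, and hence the observed margins of $R$ and $\tilde R$.

*Step 1 (censoring).* Replace every $\lambda^A_t$ by $r^A$ for $t>C$. As $c$ belongs to the closure of every process, this is again a model, now positive at all times. Neither $\tilde P$ nor the law of the data changes. The latter now determines the law $Q_{\mathcal V}$ of the entire history of $\mathcal O$.

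*Step 2 (following the computation of a core).* Suppose $A$ is isolated and $Q_A$ is known. While computing $\operatorname{core}_A(Y)$, we maintain the current set $K$, a disjoint set $E$, and a law $Q$ of $\operatorname{cl}(A)$, such that:

- $Q$ has bounded rates, is equivalent to $R$, and has a known observed margin;
- $K$ has no tie to $E$, and its instantaneous parents lie in $K\cup E$;
- given the past of $\operatorname{cl}(A)$, the characteristic of $K\cup E$ is $\lambda^K\oplus r^E$.

Initially $K=A$, $E=\operatorname{cl}(A)\setminus A$ and $Q=P_A$.

Nodes with no instantaneous path to $Y$ have no instantaneous child among the retained nodes of $K$. Integrating them out in reverse order, by (M2), preserves the three properties with the same $Q$ and $E$.

Next let $F$ be an unexposed cell of $K$. Its rates depend only on the observed past, so they are known. For $v\in F$, (M2) and (M3) show that the conditional density of $z_v$, given the past and the earlier values in $K\cup E$, is $p^F_v$. This involves only observed quantities and is known too. By (2), $\lambda^F$ is known.

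Replace $Q$ by $(Z^F)^{-1}\cdot Q$. By Proposition 1, the characteristic of $K\cup E$ becomes $\lambda^{K\setminus F}\oplus r^{E\cup F}$. The weight is a known positive function of observed histories. Moving $F$ from $K$ to $E$ therefore preserves the three properties.

*Step 3 (following the procedure).* We show that $A$ stays isolated and $Q_A$ stays known. This holds initially, and Lemma 1(b) covers the passage to a district.

For the passage from $A$ to $B=\operatorname{core}_A(\operatorname{cl}(B))$, apply Step 2 with $Y=\operatorname{cl}(B)$. It ends with $K=B$. Nodes of $Y$ leave $K$ only by moving to $E$, so $\operatorname{cl}(B)\subset B\cup E$. Since $E$ is observed and not tied to $B$, the set $B$ is isolated.

Under the final $Q$, the set $\operatorname{cl}(B)$ has characteristic $\lambda^B\oplus r^{\operatorname{cl}(B)\setminus B}$. This depends only on its own past, so its law is $P_B$. Hence $Q_B$ is known. In particular, success with $A=S$ determines $q_S$.

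If the procedure enters its fourth step, Step 2 with $Y=S$ determines $\lambda^F$ for the unexposed cell $F\supset S$. Rates of subsets follow from (M2). Deleting nodes with no instantaneous path to $S$ integrates the kernel. Passing to a cell keeps the factors of (2) that belong to it, by (M3). Success thus determines $\lambda^S$, and with it $q_S=Z^S$.

*Step 4 (combining districts).* On $D\cup X$ we have $d\tilde P/d\tilde R=Z^D$. The law $\tilde R$ arises from the law with characteristic $r^D\oplus r^X$ by a weight depending only on $\mathcal V_0$. Under $\tilde R$, the conditional law of the latent histories given the observed ones is therefore the one used to define $q_D$. Equation (6) gives (5).

Each $q_S$ was determined almost surely under $R$. As the regime is supported, $\tilde R$, extended by the empty history of $c$, is absolutely continuous with respect to $R$. So (5) determines the target. ∎

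## E. Proof of Theorem 2: Necessity

Let $K_1,\dots,K_m$ be a layered hedge for $S$. We construct the two models of the theorem, which also shows that (a) implies (b).

*Step 1 (two trees).* Put
$$
I=\{(v,j):1\le j\le m,\ v\in K_j\},\qquad I_0=\{(v,1):v\in S\}.
$$
Join $(v,j)$ and $(v',j')$ if $j=j'$ and the nodes are tied, or if $\operatorname{cl}(v)\cap\operatorname{cl}(v')$ contains a latent node. The set $I$ is connected by (H2), and $I_0$ is connected because $S$ is a district. Fix a spanning tree of each.

Some node of $K_m$ lies outside $D$. Otherwise, since $D$ contains its latent parents, (H2) would put $K_m$ in one district of $D$, forcing $K_m=S$.

Assign one *reader* to each $(v,j)\in I\setminus I_0$. If $j>1$ and $v\in\operatorname{cl}(K_{j-1})$, choose $(v',j-1)\in I$ with $v\in\operatorname{cl}(v')$. Otherwise choose $(v',j)$, where $v'$ follows $v$ on a shortest instantaneous path provided by (H1).

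*Step 2 (a base model).* Divide $(0,T]$ into enough slots of equal length $h$. In the base model $P_0$, every process has independent Poisson events of its own at rate $(\log2)/h$. In addition, each process other than $w$ jumps at each visit independently with probability $1/2$. Baseline variables are vectors of independent fair signs.

A node can produce a fair sign $s$ in three ways: as a baseline coordinate, by its own Poisson events in a slot, or by its response at a visit. In the last two cases, $s=1$ means no event.

We may give such a sign conditional mean $\theta$ by the density factor $1+\theta s$, where $|\theta|\le1/2$ and $\theta$ is determined beforehand. In a slot, the density process stays in $[1/2,3/2]$ and jumps only at the node's own events. Only that node's rate changes, by a factor in $[1/3,3]$. All resulting models are therefore positive, have bounded rates and support every regime.

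We allocate signs in the following order, using coordinates for baseline nodes and slots for processes.

1. Each tree edge receives a hidden fair sign. For a tie, this is a shock shared by its two ends when they act. Otherwise it is produced at the outset by a latent node in both closures.
2. For $j=m,\dots,1$, each $(v,j)$ receives a sign $s_{v,j}$. Layer $j$ starts with a *visit slot*. Processes that have a tie or an instantaneous arrow in $G$ use the first visit in this slot. Each other process, including $w$, then uses a slot of its own.
3. Each $v\in D$ receives a final sign $s'_v$, in a further slot or coordinate.

Call $(v,j)$ *active* if $v$ is a baseline variable or the visit slots of layers $m,\dots,j$ all contain a visit. Let $\Gamma$ be the event that all of $I$ is active, so $P_0(\Gamma)>0$. This is also the event that all of $I_0$ is active, because if $S$ contains no process then no layer does. In the setting of Remark 2, omit the visit slots and call every vertex active.

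Put $g_v=s_{v,1}$ for $v\in S$. Put $g_v=1$ if this sign is undefined or $v\notin S$, and let $g=\prod_{v\in S}g_v$.

*Step 3 (the two models).* In model 1, give the sign of each active $i\in I$ the conditional mean
$$
\theta_i=\tfrac12\times(\text{product of the hidden signs at }i\text{ in the tree on }I)\times(\text{product of the signs read by }i).
$$
Let $\kappa=2^{-|I|}$. In model 2, give the sign of each active $i\in I_0$ the conditional mean
$$
\theta_i=\kappa^{1/|I_0|}\times(\text{product of the hidden signs at }i\text{ in the tree on }I_0).
$$
All other $\theta_i$ are zero.

For $v\in D\setminus\mathcal V_0$, let $n(v)$ follow $v$ on a shortest directed path in $D$ to $\mathcal V_0\setminus X$. In both models, generate the final signs in order of decreasing distance to this set, with conditional means
$$
\theta'_v=\tfrac12\,g_v\prod_{u:\,n(u)=v}s'_u .
$$
Each node uses only the past of its closure, current values of instantaneous parents, and shocks shared along ties. Both constructions are thus models on $G$. Their densities with respect to $P_0$, with the shocks included, are
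$$
\Phi\prod_{i\text{ active}}(1+\theta_is_i),\qquad\Phi=\prod_{v\in D}(1+\theta'_vs'_v).\tag{7}
$$

*Step 4 (the observed laws agree).* Expand the product over $i$ in (7) and average over the hidden signs. A non-empty proper subset of the vertices of a tree contains exactly one end of some edge. Its term therefore averages to zero. Only the empty term and, on $\Gamma$, the full term remain.

In the full term of model 1, each sign outside $I_0$ occurs twice, once at its own vertex and once at its reader. Both full terms equal $\kappa g$. Both averaged densities are thus $\Phi(1+\kappa I_\Gamma g)$, where $I_\Gamma$ is the indicator of $\Gamma$, and the observed laws agree.

*Step 5 (the interventional laws differ).* Fix any regime, and let $\tilde P_0$ be the intervened base law. Under it, $D$ keeps its base law. The hidden signs remain independent of all other signs and of the observed histories, because the regime reads only observed nodes.

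On $D\cup X$, the intervened densities with respect to $\tilde P_0$ are given by (7), keeping only vertices whose nodes lie in $D$. These vertices form a proper subset of $I$ and include $I_0$. After averaging, the densities are $\Phi$ in model 1 and $\Phi(1+\kappa I_\Gamma g)$ in model 2.

Let $f=\prod_{v\in\mathcal V_0\setminus X}s'_v$, and expand $\Phi$ over subsets $Y\subset D$. A term of $f\Phi$ survives averaging over the final signs only if $\mathcal V_0\setminus X\subset Y$ and, for every other $v\in D$, we have $v\in Y$ exactly when $n(v)\in Y$. This forces $Y=D$, and that term equals $2^{-|D|}g$. Therefore
$$
E_{\tilde P_2}(f)-E_{\tilde P_1}(f)=\kappa\,2^{-|D|}P_0(\Gamma)>0 .
$$

Finally, another process may have read a sign of $c$, through our convention on closures. Such a sign always belongs to the strict past. Replace it there by 1, its value on the empty history. This changes neither the law up to and including $C$ nor the interventional law. In the resulting models, censoring affects no other process. ∎
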